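\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title{Rank-Based Regression in Principal Components Space without an Eigengap: The Optimal Price of Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a regression mean that is sparse in the principal components of a latent design, which is observed only with additive noise. Feng, Wang and Zhou (2026) bounded the prediction error of a rank estimator in this model, assuming an eigengap, a minimum signal strength and incoherent empirical components. We prove a smaller bound for a convex rank estimator. For a bounded mean it needs none of these conditions and no moment of the response errors. The inverse squared eigengap is replaced by an index of how crowded the spectrum is near each relevant component. A minimax lower bound, valid for every spectrum and every number $p$ of predictors, shows that this index is the correct quantity. For evenly spaced eigenvalues and $n\le p$ observations, the contamination term falls from $n^3/p$ to the optimal order $\sqrt{n/p}$.
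\end{abstract}

\noindent\textbf{Keywords:} block thresholding; errors in variables; minimax rate; singular vector perturbation; Wilcoxon loss.

\section{Introduction}

A regression function can be dense in the original predictors and still depend on only a few of their principal components. These need not be the leading ones, so it is natural to let a penalty or a threshold select them. Lang and Zou \cite{LZ} and Silin and Fan \cite{SF} developed this approach for exactly observed predictors.

With measurement error, the components themselves must be estimated. Song and Zou \cite{SZ} showed that $\ell_1$-penalized least squares on the contaminated components attains the clean-data rate plus a term that can decrease with the number of predictors. Feng, Wang and Zhou \cite{FWZ} obtained the same term under heavy-tailed response errors, using the two-stage rank method of Wang et al.\ \cite{Wang}. The term is the square of a Davis--Kahan bound, and so it is governed by the smallest gap around an active eigenvalue and by the largest singular value of the design. Other work treats different models. Agarwal et al.\ \cite{ASSS} study regression on the leading components of an approximately low-rank design. Dang, Patil and Rinaldo \cite{DPR} derive out-of-sample minimax rates under source conditions, for Gaussian designs with $p\asymp n$ and vanishing measurement error.

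The smallest gap is known to give a pessimistic account of random perturbations. Zhong \cite{Zhong} and Jirak and Wahl \cite{JW} give bounds that involve all the gaps, under suitable separation conditions. Cai and Zhang \cite{CZ} find optimal rates for singular subspaces of rectangular matrices, and Wahl \cite{Wahl} proves lower bounds for principal subspaces in terms of sums of truncated inverse squared gaps. Prediction differs from these problems because no component has to be recovered. If a latent component is spread over several empirical ones, the responses can put it back together, at a cost of $1/n$ for each empirical component used.

This paper turns that observation into a sharp result. We show that measurement error costs $\sum_k\{n+(\rho_j-\rho_k)^2\}^{-1}$ for a unit signal on component $j$, where the $\rho_k$ are the latent singular values after an adjustment for noise. The resulting prediction bound is never larger in order than the main bound of \cite{FWZ}, is often smaller by a power of $n$, and allows repeated eigenvalues. We prove matching lower bounds. The estimator combines a group-penalized rank loss, studied by Lin et al.\ \cite{Lin}, with blocks of logarithmic length, as in the wavelet method of Cai \cite{Cai}. A further convex penalty on large fitted values takes the place of incoherence.

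Section~\ref{sec:method} defines the estimator, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:examples} evaluates them on three spectra, and Section~\ref{sec:discussion} describes what remains open. All proofs are in the appendix.

\section{Methodology}\label{sec:method}

\subsection{The model and the benchmark bound}

Let $n\ge8$ and $m=\min(n,p)$. The fixed latent design is $X=UDV^\top\in\R^{n\times p}$. Here $U=(u_1,\dots,u_n)$ is orthogonal, $V\in\R^{p\times m}$ has orthonormal columns, and $D\in\R^{n\times m}$ is diagonal with entries $d_1\ge\dots\ge d_m\ge0$. Put $d_k=0$ for $k>m$, and $\zeta_k=d_k^2/p$. We observe
\[
Z=X+W,\qquad y=y^*+\varepsilon,\qquad\text{where } y^*=\sqrt n\,U\theta^*.
\]
Let $\widehat U=(\widehat u_1,\dots,\widehat u_n)$ be a complete orthonormal eigenbasis of $ZZ^\top$, in decreasing order of eigenvalues. Set $\widetilde U=\sqrt n\,\widehat U$ and $\bar\theta=\widehat U^\top U\theta^*$, so that $y^*=\widetilde U\bar\theta$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_n^2=\|v\|^2/n$, and $\tau^2=(\log n)/n$.

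Suppose that $\sum_k|\theta_k^*|^q\le R_q$ for some $q\in[0,1]$, with $0^0=0$, and that $\|\theta^*\|\asymp1$. Let $A_\star=\{j:|\theta_j^*|\ge\tau\}\ne\varnothing$ and $\kappa=\min_{j\in A_\star}\min_{k\ne j}|\zeta_j-\zeta_k|$. Since $|A_\star|\tau^2\le R_q\tau^{2-q}$, the main theorem of \cite[Theorem 3.3]{FWZ} bounds the prediction error of their fit by
\begin{equation}\label{eq:old}
O_P\big(R_q\tau^{2-q}+\Delta^2\big),\qquad
\Delta^2=\frac1{\kappa^2}\Big(\frac np+\frac{n^2}{p^2}+\frac{n\|X\|^2}{p^2}\Big).
\end{equation}
It assumes that $\Delta\to0$ and that all entries of the latent and empirical components are $O(n^{-1/2})$. It also assumes that every active coefficient exceeds a large multiple of the square root of the rate in \eqref{eq:old}, and that the penalty level lies between these two quantities.

\subsection{Stage 1: the anchor}

Choose a number $B\ge1$ and a vector $\mu^{(0)}\in\R^n$, called the anchor. Define
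\[
\mathcal K=\mu^{(0)}+\{v:\1^\top v=0,\ \|v\|_\infty\le B\},\qquad
\dist(\mu)=\min_{v\in\mathcal K}\|\mu-v\|_n .
\]
The default is $\mu^{(0)}=0$, which suits a centered and bounded mean. For an unbounded mean one may use any pilot fit computed from the same data. In all cases $\dist(y^*)\le\|\mu^{(0)}-y^*\|_n$.

Some protection against spiky means is needed, because very heavy-tailed errors can hide a spike; see \cite{DNS} for the related spreadness condition. Here it involves only $y^*$, and not the basis $\widehat U$.

\subsection{Stage 2: the blockwise rank fit}

Let $L=\lceil\log n\rceil$. Split $[n]$ into a family $\mathcal B$ of consecutive blocks of length $L$, the last possibly shorter. Put
\[
\Omega(\theta)=\sum_{I\in\mathcal B}\|\theta_I\|,\qquad
Q_n(\mu)=\frac1{n(n-1)}\sum_{i\ne l}\big|(y_i-\mu_i)-(y_l-\mu_l)\big| .
\]
The fitted mean is $\widehat y=\widetilde U\widehat\theta$, where $\widehat\theta$ is any minimizer over $\R^n$ of the convex function
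\begin{equation}\label{eq:est}
Q_n(\widetilde U\theta)+B^{-1}\dist(\widetilde U\theta)^2+\lambda\,\Omega(\theta),
\qquad \lambda=C_0\sqrt{L/n}.
\end{equation}
Here $C_0$ is an absolute constant. We take $C_0=215$ and have not tried to optimize it. The second term in \eqref{eq:est} supplies curvature where the rank loss is nearly linear. The blocks exploit the fact that contamination mostly mixes neighboring components, and they keep logarithms out of the contamination term. The procedure does not use the sparsity, the latent spectrum or the noise levels.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Response errors]\label{ass:e}
The $\varepsilon_i$ are i.i.d., independent of $W$, and have a square-integrable density $f$.
\end{assumption}

\begin{assumption}[Measurement errors]\label{ass:W}
The rows $w_i$ of $W$ are i.i.d.\ and centered. For some $\sigma>0$, $\E e^{a^\top w_1}\le e^{\sigma^2\|a\|^2/2}$ for all $a\in\R^p$. If $p>n$, then for some $K_W\ge1$,
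\[
\E\big(\|w_1\|^2-\E\|w_1\|^2\big)^4\le K_W\sigma^8p^2,\qquad
\max_{i,k}U_{ik}^2\cdot\Var\big(\|V^\top w_1\|^2\big)\le K_W\sigma^4p .
\]
\end{assumption}

By the Hanson--Wright inequality \cite{Ver}, Assumption~\ref{ass:W} holds for every $X$ when $w_1$ is a linear image of $p$ independent standardized sub-Gaussian variables. This includes Gaussian rows with any covariance. It also holds in the setting of \cite{FWZ}. The first inequality follows from their sub-exponential condition on $\|w_1\|^2$, which they state by reference to \cite{SZ} and which we read as concentration at the usual scale $\sqrt p$. The second follows from their condition $U_{ik}^2=O(1/n)$, because $\E\|V^\top w_1\|^4=O(\sigma^4n^2)$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $f$ and $K_W$. Define
\begin{equation}\label{eq:index}
\rho_k=\Big(\frac{d_k^2}{\sigma^2}+n+p\Big)^{1/2},\qquad
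\pi_{jk}=\frac1{n+(\rho_j-\rho_k)^2},\qquad
\Gamma_j=\sum_{k=1}^n\pi_{jk}.
\end{equation}
We call $\Gamma_j\in[1/n,1]$ the \emph{crowding index} of component $j$. For $A\subset[n]$, let
\[
S(A)=\{k:|\rho_k-\rho_j|\le(C_1+1)\sqrt n\text{ for some }j\in A\},
\]
where $C_1$ is the absolute constant of Lemma~\ref{lem:noise}. Each $k\in S(A)$ has $\pi_{jk}\ge c/n$ for some $j\in A$. Hence
\begin{equation}\label{eq:S}
|S(A)|/n\le C\sum_{j\in A}\Gamma_j .
\end{equation}

\subsection{Main result}

We begin with an oracle inequality that places no condition on the empirical basis.

\begin{theorem}[Oracle inequality for the rank fit]\label{thm:oracle}
Let Assumption~\ref{ass:e} hold, and let $\mathcal J\subset\mathcal B$ be nonrandom. There is an event $\mathcal E$ with $\Pbb(\mathcal E^c)\le C/n$ such that, for every anchor and every minimizer of \eqref{eq:est},
\[
\|\widehat y-y^*\|_n^2\le C\Big\{B^2(1+|\mathcal J|)\frac Ln+B\sum_{I\notin\mathcal J}\|\bar\theta_I\|^2+\dist(y^*)^2+B^2\1_{\mathcal E^c}\Big\}.
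\]
\end{theorem}

The second step replaces the Davis--Kahan theorem. It bounds the part of the signal that leaks from the latent components in $A$ to the empirical components outside $S(A)$.

\begin{theorem}[Leakage bound without an eigengap]\label{thm:leak}
Under Assumption~\ref{ass:W}, for all nonrandom $A\subset[n]$ and $\theta\in\R^n$,
\[
\E\sum_{k\notin S(A)}\big(\widehat u_k^\top U_A\theta_A\big)^2\le C\sum_{j\in A}\theta_j^2\,\Gamma_j .
\]
\end{theorem}

\begin{theorem}[Prediction error]\label{thm:main}
Let Assumptions~\ref{ass:e} and \ref{ass:W} hold, and put
\begin{equation}\label{eq:rate}
\mathcal R=\min_{A\subset[n]}\Big\{(1+|A|)\frac{\log n}n+\|\theta^*_{A^c}\|^2+\frac{|S(A)|}n+\sum_{j\in A}(\theta_j^*)^2\,\Gamma_j\Big\}.
\end{equation}
There is a random variable $\Xi\ge0$ with $\E\Xi\le CB^2\mathcal R$ such that, for every anchor,
\[
\|\widehat y-y^*\|_n^2\le\Xi+C\dist(y^*)^2 .
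\]
In particular, if $\1^\top y^*=0$, $\|y^*\|_\infty\le B$ and $\mu^{(0)}=0$, then
\begin{equation}\label{eq:main}
\E\|\widehat y-y^*\|_n^2\le CB^2\,\mathcal R .
\end{equation}
\end{theorem}

The first two terms of \eqref{eq:rate} form the usual thresholding risk for clean predictors. The third pays for fitting the empirical components that are mixed with the active ones, and the fourth is the signal lost to the remaining components.

\begin{corollary}[Weakly sparse signals]\label{cor:q}
In the setting of \eqref{eq:main}, let $\sum_k|\theta_k^*|^q\le R_q$ and $\|\theta^*\|\le M$. The constants below may also depend on $M$ and, in (i), on $\sigma$.

(i) If $A_\star\ne\varnothing$ and $\Delta\le c$, then
\begin{equation}\label{eq:gapped}
\E\|\widehat y-y^*\|_n^2\le CB^2\Big\{R_q\tau^{2-q}+\sum_{j\in A_\star}(\theta_j^*)^2\sum_{k\ne j}\frac{1+n/p+\zeta_j+\zeta_k}{p\,(\zeta_j-\zeta_k)^2}\Big\},
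\end{equation}
and the double sum is at most $2M^2\Delta^2$.

(ii) If $R_q\ge1$ and $\Gamma_j\le\gamma\le1$ whenever $\theta_j^*\ne0$, then
\[
\E\|\widehat y-y^*\|_n^2\le CB^2\min\Big\{1,\ R_q\Big(\frac{\log n}n+\gamma\Big)^{1-q/2}\Big\}.
\]
\end{corollary}

Under the assumptions of \cite{FWZ} with a fixed radius $R_q$, the mean is centered and
\[
\|y^*\|_\infty\lesssim\|\theta^*\|_1\le R_q\|\theta^*\|^{1-q}=O(1).
\]
Part (i) therefore applies with a constant $B$, and it implies the rate \eqref{eq:old}. The term $\Delta^2$ results from replacing every gap in \eqref{eq:gapped} by the smallest one and every eigenvalue by the largest one.

If $R_q$ diverges, one can take $B=1$ and use the fit of \cite{FWZ} as the anchor. The proof of (i) shows that $\mathcal R\lesssim R_q\tau^{2-q}+\Delta^2$, so $\widehat y$ satisfies \eqref{eq:old} whenever their fit does. Moreover, their Theorem 3.2 and Lemmas C.1 and C.3 assert that their fit has error $O_P(|A_\star|/n+\|\bar\theta_{A_\star^c}\|^2)$. Granting this, Theorem~\ref{thm:leak} gives the smaller rate \eqref{eq:gapped}, in probability and with $B=1$, for both fits. Nothing else in this paper relies on their results.

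\subsection{Lower bounds}

Fix singular values $d=(d_k)$ and a vector $\theta$ with $0<\|\theta\|\le1$. Let $\mathcal M(d,\theta)$ consist of the pairs $(X,y^*)=(UDV^\top,\sqrt n\,U\theta)$, over all $U$ and $V$, for which $\1^\top y^*=0$ and $\|y^*\|_\infty\le2$. For a class $\mathcal M$, write
\[
r^*(\mathcal M)=\inf_{\check y}\sup_{\mathcal M}\E\|\check y-y^*\|_n^2 .
\]
The infimum is over all functions of $(Z,y)$, which may depend on the class and on the noise laws.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $W$ have i.i.d.\ $N(0,\sigma^2)$ entries. Let Assumption~\ref{ass:e} hold with a density of finite Fisher information, such as a normal, $t$ or Cauchy density.

(i) For every $p$, $d$ and $\theta$ as above, with $A=\operatorname{supp}\theta$,
\[
r^*\big(\mathcal M(d,\theta)\big)\ge c\sum_{j\in A}\theta_j^2\sum_{k\notin A}\pi_{jk}\ge c\Big(\sum_{j\in A}\theta_j^2\,\Gamma_j-\frac{|A|}n\Big).
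\]

(ii) Let $p\ge n$, $R_q\ge1$ and $\tau^2\le\gamma\le1$. Let $\mathcal M$ be the union of the classes $\mathcal M(d,\theta)$ with $\max_j\Gamma_j\le\gamma$ and $\sum_k|\theta_k|^q\le R_q$. Then $r^*(\mathcal M)\ge c\min\{1,R_q\gamma^{1-q/2}\}$.
\end{theorem}

Part (ii) matches Corollary~\ref{cor:q}(ii). Part (i), combined with \eqref{eq:main} and \eqref{eq:S}, gives
\begin{equation}\label{eq:minimax}
r^*\big(\mathcal M(d,\theta)\big)+\frac{|A|\log n}n\ \asymp\ \sum_{j\in A}\theta_j^2\,\Gamma_j+\frac{|A|\log n}n
\end{equation}
in two cases. The first is $|S(A)|\lesssim|A|\log n$, with any number of coefficients of any sizes. This covers the regime of \cite{FWZ}, in which the gaps around $A$ are so large that $S(A)=A$. The second is that the nonzero coefficients are bounded away from zero, with an arbitrary spectrum. In the second case, consistent prediction is possible if and only if $\max_{j\in A}\Gamma_j\to0$.

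\section{Examples}\label{sec:examples}

Let $\sigma=1$ and $p\ge n$, and let $\theta^*=e_j$ be a coordinate vector. The table compares the two contamination terms. Both are added to a clean-data term of order $(\log n)/n$, and $\alpha>0$ is fixed.

\begin{center}
\begin{tabular}{lll}
\toprule
Spectrum & Order of $\Delta^2$ & Crowding index $\Gamma_j$\\
\midrule
$\zeta_k=1-k/n$ & $n^3/p$ & $\asymp 1/n+\sqrt{n/p}$\\
$\zeta_k=k^{-\alpha}$ & $nj^{2\alpha+2}/p$ & $\lesssim 1/n+(n+j^2)j^{2\alpha}/p$\\
$\zeta=(n,2,1,\dots,1)$, $j=2$ & $n^2/p$ & $\asymp 1/n+n/p$\\
\bottomrule
\end{tabular}
\end{center}

The entries follow from $\pi_{jk}\asymp\{n+p(\zeta_j-\zeta_k)^2\}^{-1}$, which holds when $\zeta_j$ and $\zeta_k$ are bounded. In the second row, $|\zeta_j-\zeta_k|\gtrsim|j-k|j^{-\alpha-1}$ for $k<2j$, and $|\zeta_j-\zeta_k|\gtrsim j^{-\alpha}$ otherwise. In the third row, $\pi_{21}\le1/n$.

For the evenly spaced spectrum, \eqref{eq:old} gives consistency when $p\gg n^3$ and the clean-data rate when $p\gtrsim n^4/\log n$. By \eqref{eq:minimax}, the exact conditions are $p\gg n$ and $p\gtrsim n^3/\log^2n$. The third row shows that a strong factor unrelated to the response, which inflates $\Delta^2$ by a factor of $n$, does not affect the rate.

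The two simulation designs of \cite{FWZ} have repeated active eigenvalues, so $\kappa=0$ and \eqref{eq:old} does not apply to them. Theorem~\ref{thm:main} allows such ties.

\section{Discussion}\label{sec:discussion}

The effect of measurement error on sparse principal components regression is determined by the local density of the spectrum at resolution $\sqrt n$ on the scale $\rho$. A convex rank estimator adapts to this density, and heavy tails change only the constants.

Two questions remain. When many small coefficients lie in crowded parts of the spectrum, we have proved optimality in the worst-case sense of Theorem~\ref{thm:lower}(ii), but not for each individual spectrum. That would require an analysis below the resolution $\sqrt n$. Also, the default estimator needs an upper bound $B$ on the mean, and its penalty constant is conservative. Choosing both from the data would be useful in practice.

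\appendix

\section{Auxiliary lemmas}

For $h\in\R^n$, write $h_{il}=h_i-h_l$, $\mathcal L_n(h)=Q_n(y^*+h)-Q_n(y^*)$ and $\mathcal L(h)=\E\mathcal L_n(h)$. The expectation exists because $Q_n$ is $2$-Lipschitz for $\|\cdot\|_n$.

\begin{lemma}[Global curvature]\label{lem:curv}
Under Assumption~\ref{ass:e}, for every $h\in\R^n$ and every anchor,
\[
0\le\mathcal L(h)\le C\|h\|_n^2,\qquad
\|h\|_n^2\le CB\,\mathcal L(h)+8\dist(y^*+h)^2+8\dist(y^*)^2 .
\]
\end{lemma}

\begin{proof}
Since $f\in L^2$, the density $g$ of $\xi=\varepsilon_1-\varepsilon_2$ is even and continuous, with $g\le g(0)\in(0,\infty)$. Thus
\[
\varphi(t):=\E(|\xi-t|-|\xi|)=\int_0^{|t|}\Pbb(|\xi|\le s)\,ds
\]
satisfies $c\min(t^2,|t|)\le\varphi(t)\le Ct^2$. The quantity $\mathcal L(h)$ is the average of $\varphi(h_{il})$ over $i\ne l$. The average of $h_{il}^2$ is $\frac{2n}{n-1}(\|h\|_n^2-\bar h^2)$, where $\bar h$ is the mean of $h$. This proves the first claim.

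Projecting $y^*+h$ and $y^*$ on $\mathcal K$ gives $h=h'+e$, where $\1^\top h'=0$, $\|h'\|_\infty\le2B$ and $\|e\|_n\le\dist(y^*+h)+\dist(y^*)$. If $|h_{il}|\le8B$, then $h_{il}^2\le CB\varphi(h_{il})$. Otherwise $|h_{il}|\le2|e_{il}|$, because $|h'_{il}|\le4B$. In both cases $h_{il}^2\le CB\varphi(h_{il})+4e_{il}^2$. Averaging and using $\bar h=\bar e$, we get $\|h\|_n^2\le CB\mathcal L(h)+4\|e\|_n^2$.
\end{proof}

The next lemma follows the standard treatment of Lipschitz losses (see, for example, \cite{CLL}), combined with Hoeffding's representation of a U-statistic \cite{Hoe}.

\begin{lemma}[Uniform deviation]\label{lem:dev}
Fix $v\in\R^n$, an orthogonal matrix $\widehat U$ and $r>0$. Put $\mathbb G(\delta)=(\mathcal L_n-\mathcal L)(v+\widetilde U\delta)-(\mathcal L_n-\mathcal L)(v)$. Under Assumption~\ref{ass:e},
\[
\Pbb\Big(\sup_{\Omega(\delta)\le r}|\mathbb G(\delta)|>\lambda r/2\Big)\le n^{-2}.
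\]
\end{lemma}

\begin{proof}
Denote the supremum by $Y$, and let $n_1=\lfloor n/2\rfloor\ge n/3$. An average over all pairs equals the average, over all systems of $n_1$ disjoint pairs $(i_a,l_a)$, of the average within the system. Within a system the summands of $\mathbb G$ are independent. Before centering, each is a $1$-Lipschitz function of $(\widetilde U\delta)_{i_al_a}$ that vanishes at zero.

Apply Jensen's inequality over systems, followed by symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT}. The last two steps each cost a factor $2$ inside the exponential. Thus, for $s>0$,
\[
\E e^{sY}\le\max_{\text{systems}}\E\exp\Big(\frac{4sr\sqrt n}{n_1}\max_{I\in\mathcal B}\|\widehat U_I^\top\chi\|\Big),
\qquad\chi=\sum_a\omega_a(e_{i_a}-e_{l_a}),
\]
where the $\omega_a$ are independent random signs. For a unit vector $z$ we have $\E e^{tz^\top\chi}\le e^{t^2}$. By a $1/2$-net in each block, the maximum over $I$ is at most twice the maximum of $z^\top\chi$ over at most $n5^L\le e^{3L}$ unit vectors. Hence $\E e^{sY}\le\exp(3L+576s^2r^2/n)$. Chernoff's bound gives $\Pbb(Y>\lambda r/2)\le\exp(3L-C_0^2L/9216)\le e^{-2L}\le n^{-2}$.
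\end{proof}

\begin{lemma}[Noise matrices]\label{lem:noise}
Let Assumption~\ref{ass:W} hold with $\sigma=1$. Put $b=\sqrt{n+p}$, $W_1=WV$, $P=I_p-VV^\top$, $\nu=\E\|Pw_1\|^2\le p$ and $N=WPW^\top-\nu I_n$. There is an absolute constant $C_1$ such that the event
\[
\mathcal F=\{\|W_1\|+\|N\|/b\le C_1\sqrt n\}
\]
has probability at least $1-C/n$. Moreover, for all $k$ and all nonrandom vectors $x,z$ of the appropriate dimensions,
\begin{equation}\label{eq:mom}
\E(x^\top W_1z)^2\le\|x\|^2\|z\|^2,\qquad \E(u_k^\top Nz)^2\le Cp\|z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For unit $x$ and $z$, the variable $x^\top W_1z$ is $1$-sub-Gaussian. This gives the first bound in \eqref{eq:mom}. With $1/4$-nets of the two spheres, it also gives $\|W_1\|\lesssim\sqrt n$ with probability at least $1-2e^{-n}$. Throughout this proof, $\lesssim$ hides absolute constants. If $p\le n$, then $N=0$ and the proof is complete. Let $p>n$, and let $N^{\rm o}$ be the off-diagonal part of $N$.

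We use decoupling, as in \cite[Chapter 6]{Ver}. For a unit vector $x$ and a uniformly random subset $J\subset[n]$,
\[
x^\top N^{\rm o}x=4\,\E_J\langle a,a'\rangle,\qquad a=\sum_{i\in J}x_iPw_i,\quad a'=\sum_{i\notin J}x_iPw_i .
\]
Given $J$, the vectors $a$ and $a'$ are independent and $1$-sub-Gaussian. Replacing them in turn by standard normal vectors can only increase $\E e^{4t\langle a,a'\rangle}$. By Jensen's inequality,
\[
\E e^{tx^\top N^{\rm o}x}\le(1-16t^2)^{-p/2}\le e^{16pt^2},\qquad|t|\le1/6 .
\]
Taking $t=\pm\sqrt{n/p}/6$ and using a $1/4$-net gives $\|N^{\rm o}\|\lesssim\sqrt{np}$ with probability at least $1-2e^{-n}$.

The diagonal entries are
\[
N_{ii}=(\|w_i\|^2-\E\|w_i\|^2)-(\|V^\top w_i\|^2-\E\|V^\top w_i\|^2).
\]
By Markov's inequality, the first bracket has modulus at most $\sqrt{np}$ for all $i$, with probability at least $1-K_W/n$. The second has modulus at most $\|W_1\|^2+n\lesssim\sqrt{np}$ on the event above. This proves the claim about $\mathcal F$.

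The variables $w_i^\top Pw_l$, $i<l$, are centered and uncorrelated, with variance at most $p$. Hence $\E(u_k^\top N^{\rm o}z)^2\le2p\|z\|^2$. The diagonal part of $u_k^\top Nz$ has second moment $\sum_iU_{ik}^2z_i^2\Var(N_{11})$, which is at most $Cp\|z\|^2$ by Assumption~\ref{ass:W}.
\end{proof}

Let $H$ denote the Hellinger distance, that is, the $L^2$ distance between square roots of densities. The next lemma computes Fisher information along the orthogonal group, a device used by Wahl \cite{Wahl}.

\begin{lemma}[Information in the contaminated design]\label{lem:info}
Let $\sigma=1$, let $W$ have i.i.d.\ standard normal entries, and let $V$ be an independent, uniformly distributed orthonormal $m$-frame. For an orthogonal matrix $O$, let $P_O$ be the law of $ODV^\top+W$. Then, for every unit vector $x$ and every $k$,
\[
H^2(P_{I-2xx^\top},P_I)\le C\sum_{l\ne k}x_l^2/\pi_{kl}.
\]
\end{lemma}

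\begin{proof}
By invariance, $H(P_{OO_1},P_{OO_2})=H(P_{O_1},P_{O_2})$. Also, $P_O$ is unchanged when a column of $O$ changes sign. Replacing $x$ by $-x$ if necessary, write $x=e_k\cos\phi+a\sin\phi$, with $a\perp e_k$, $\|a\|=1$ and $0\le\phi\le\pi/2$. With $G=ae_k^\top-e_ka^\top$,
\[
(I-2xx^\top)(I-2e_ke_k^\top)=e^{2\phi G}.
\]
The smooth family $t\mapsto P_{e^{tG}}$ has constant Fisher information $\mathcal I$, by invariance. The distance in the lemma is therefore at most $\phi\sqrt{\mathcal I}\le\frac\pi2\sin\phi\,\sqrt{\mathcal I}$. It suffices to prove that $\mathcal I\le C\sum_la_l^2/\pi_{kl}$.

Let $G_m$ be the leading $m\times m$ block of $G$. Then $P_{e^{tG}}$ is also the law of $e^{tG}De^{-tG_m}V^\top+W$. The score at $t=0$ is thus $\E\{\langle MV^\top,W\rangle\mid Z\}$, where $M=GD-DG_m$ has entries $G_{il}(d_l-d_i)$.

\emph{Case $p\le2n$.} Jensen's inequality gives $\mathcal I\le\|M\|_F^2\le2\sum_la_l^2(d_k-d_l)^2$. Since $0\le\rho_l-d_l\le\sqrt{3n}$ for all $l$, we have $(d_k-d_l)^2\le6/\pi_{kl}$, as required.

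\emph{Case $p>2n$.} The rows of $Z$ are $z_l=d_lv_l+w_l$, where $v_l$ is column $l$ of $V$. The score is
\[
\sum_{l\ne k}a_l(d_k-d_l)(\eta_{kl}+\eta_{lk}),\qquad
\eta_{il}=\E(w_i^\top v_l\mid Z)=\E(z_i^\top v_l\mid Z)\quad(i\ne l).
\]
For $l\ne k$, changing the sign of $(z_l,v_l)$ preserves the joint law and changes the sign of summand $l$ only. So the summands are orthogonal.

Let $\Pi$ be the projector onto the orthogonal complement of $\{v_i:i\ne l\}$, which has dimension $p-n+1$. Given $Z$ and these vectors, $v_l$ has density proportional to $\exp(d_lz_l^\top v)$ on the unit sphere of that complement. Its mean is parallel to $\Pi z_l$. With $s=d_l\|\Pi z_l\|$, its coordinate $t$ in that direction has density proportional to $e^{st}(1-t^2)^{(p-n-2)/2}$. Integration by parts gives $\E t=s\,\E(1-t^2)/(p-n)\in[0,2s/p]$.

Given $V$, the vector $\Pi z_i=\Pi w_i$ is independent of $z_l$. Jensen's inequality therefore yields
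\[
\E\eta_{il}^2\le\frac{4d_l^2}{p^2}\,\E(w_i^\top\Pi z_l)^2\le\frac{4d_l^2(d_l^2+p)}{p^2}.
\]
It also yields $\E\eta_{il}^2\le1$. Using the first bound when $d_l^2\le p$ and the second otherwise, we get $\E\eta_{il}^2\le20d_l^2/\rho_l^2$. Finally, $d_l/\rho_l$ is increasing in $d_l$, and so
\[
|\rho_k-\rho_l|=|d_k-d_l|\,\frac{d_k+d_l}{\rho_k+\rho_l}\ge\frac12|d_k-d_l|\max\Big(\frac{d_k}{\rho_k},\frac{d_l}{\rho_l}\Big).
\]
Hence $\mathcal I\le C\sum_la_l^2(\rho_k-\rho_l)^2\le C\sum_la_l^2/\pi_{kl}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}

Condition on $W$. Let $\theta^\circ$ equal $\bar\theta$ on the blocks in $\mathcal J$ and zero elsewhere. Put
\[
\mu^\circ=\widetilde U\theta^\circ,\qquad v=\mu^\circ-y^*,\qquad\delta=\widehat\theta-\theta^\circ,\qquad h=\widehat y-y^*=v+\widetilde U\delta .
\]
Then $\|v\|_n^2=\sum_{I\notin\mathcal J}\|\bar\theta_I\|^2$ and $\dist(\mu^\circ)\le\dist(y^*)+\|v\|_n$. By the definition of $\widehat\theta$,
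\begin{equation}\label{eq:basic}
\mathcal L_n(h)+B^{-1}\dist(\widehat y)^2\le\mathcal L_n(v)+B^{-1}\dist(\mu^\circ)^2+\lambda\{\Omega(\theta^\circ)-\Omega(\widehat\theta)\}.
\end{equation}

\emph{A deterministic bound.} We have $|\mathcal L_n(h)-\mathcal L_n(v)|\le2\|\delta\|$ and $\lambda\Omega(\delta)\le\lambda|\mathcal B|^{1/2}\|\delta\|\le2C_0\|\delta\|$. So \eqref{eq:basic} gives $\dist(\widehat y)^2\le\dist(\mu^\circ)^2+(2+2C_0)B\|\delta\|$. The set $\mathcal K$ has $\|\cdot\|_n$-diameter at most $2B$, so $\|\delta\|\le2B+\dist(\widehat y)+\dist(\mu^\circ)$. Together these give
\[
\|\delta\|\le C_2\max\{B,\dist(\mu^\circ)\}
\]
with an absolute constant $C_2$. This proves the asserted inequality whenever $\dist(\mu^\circ)>B$. We may therefore assume that $\|\delta\|\le C_2B$, and hence that $\Omega(\delta)\le C_2B\sqrt n$.

\emph{The good event.} Apply Lemma~\ref{lem:dev} at the radii $2^iB\lambda$, $i\ge0$, up to the first one that exceeds $C_2B\sqrt n$. There are $O(\log n)$ of them. We obtain an event $\mathcal E$, not depending on the anchor, with $\Pbb(\mathcal E^c)\le C/n$, on which
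\[
|\mathbb G(\delta')|\le\lambda\Omega(\delta')+B\lambda^2\quad\text{whenever }\Omega(\delta')\le C_2B\sqrt n .
\]
Outside $\mathcal E$, the bound $\|h\|_n\le\|v\|_n+C_2B$ suffices.

On $\mathcal E$, note that $\delta_I=\widehat\theta_I-\bar\theta_I$ for $I\in\mathcal J$. Thus
\[
\Omega(\delta)+\Omega(\theta^\circ)-\Omega(\widehat\theta)\le2\sum_{I\in\mathcal J}\|\delta_I\|\le2|\mathcal J|^{1/2}\|h\|_n ,
\]
and \eqref{eq:basic} implies
\[
B\mathcal L(h)+\dist(\widehat y)^2\le B\mathcal L(v)+\dist(\mu^\circ)^2+B^2\lambda^2+2B\lambda|\mathcal J|^{1/2}\|h\|_n .
\]
By Lemma~\ref{lem:curv},
\[
\|h\|_n^2\le C\big\{B\|v\|_n^2+\dist(y^*)^2+B^2\lambda^2+B\lambda|\mathcal J|^{1/2}\|h\|_n\big\}.
\]
Young's inequality applied to the last term completes the proof. \qed

\section{Proof of Theorem~\ref{thm:leak}}

Rescale so that $\sigma=1$, and use the notation of Lemma~\ref{lem:noise}. The sum to be bounded is always at most $\|\theta_A\|^2\le n\sum_{j\in A}\theta_j^2\Gamma_j$. Since $\Pbb(\mathcal F^c)\le C/n$, it suffices to bound its expectation on $\mathcal F$. We may assume that $A$ and $S(A)^c$ are nonempty.

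\emph{Step 1: eigenvalues.} Put $X_1=UD$ and $Z_1=ZV=X_1+W_1$. Since $ZP=WP$,
\[
\widehat H:=ZZ^\top+(b^2-\nu)I_n=Z_1Z_1^\top+b^2I_n+N .
\]
The first expression shows that $\widehat H\succeq Z_1Z_1^\top$ and that $\widehat H\widehat u_k=\widehat\rho_k^{\,2}\widehat u_k$ with $\widehat\rho_1\ge\dots\ge\widehat\rho_n>0$. The second shows that, for unit $z$,
\[
\big|(z^\top\widehat Hz)^{1/2}-(\|X_1^\top z\|^2+b^2)^{1/2}\big|\le\|N\|/b+\|W_1\| .
\]
By the Courant--Fischer theorem, $|\widehat\rho_k-\rho_k|\le C_1\sqrt n$ on $\mathcal F$. Therefore
\begin{equation}\label{eq:sep}
|\widehat\rho_k\pm\rho_j|\ge\sqrt n\qquad\text{for }k\notin S(A),\ j\in A .
\end{equation}

\emph{Step 2: linearization.} On $\R^n\oplus\R^m$, define
\[
\mathcal D=\begin{pmatrix}bI_n&X_1\\X_1^\top&-bI_m\end{pmatrix},\qquad
M_1=\begin{pmatrix}0&W_1\\W_1^\top&0\end{pmatrix},\qquad
M_2=\begin{pmatrix}N/b&0\\0&0\end{pmatrix}.
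\]
For $k\le m$, the span of $(u_k,0)$ and $(0,e_k)$ is invariant under $\mathcal D$, with eigenvalues $\pm\rho_k$. For $k>m$, the vector $(u_k,0)$ has eigenvalue $b=\rho_k$. Choose a nonrandom orthonormal eigenbasis $(\psi_a)$ adapted to these subspaces, with eigenvalues $\ell_a$. The first block of each $\psi_a$ is a multiple of some $u_k$. So \eqref{eq:mom} gives
\begin{equation}\label{eq:mom2}
\E|\psi_a^\top M_rz|^2\le C\|z\|^2\qquad\text{for }r=1,2\text{ and nonrandom }z\in\mathbb C^{n+m}.
\end{equation}

Put $\widehat\psi_k=\big(\widehat u_k,\ Z_1^\top\widehat u_k/(\widehat\rho_k+b)\big)$ and $\alpha_k=b/(\widehat\rho_k+b)\le1$. From $(Z_1Z_1^\top+N)\widehat u_k=(\widehat\rho_k^{\,2}-b^2)\widehat u_k$, one checks block by block that
\[
(\mathcal D+M_1+\alpha_kM_2)\widehat\psi_k=\widehat\rho_k\widehat\psi_k .
\]
Let $\Psi$ have rows $\widehat\psi_k^\top$ for $k\notin S(A)$. Let $\Lambda=\diag(\widehat\rho_k)$ and $\alpha=\diag(\alpha_k)$ over the same indices. Then
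\begin{equation}\label{eq:syl}
\Lambda\Psi-\Psi\mathcal D=\Psi M_1+\alpha\Psi M_2=:E .
\end{equation}
Because $Z_1Z_1^\top\preceq\widehat H$, we have $\|\Psi\|^2\le2$. Hence $\|E\|\le C\sqrt n$ on $\mathcal F$. With $x=(U_A\theta_A,0)$, the sum in the theorem equals $\|\Psi x\|^2$.

\emph{Step 3: inversion.} We invert \eqref{eq:syl} by the Fourier method of Bhatia, Davis and McIntosh \cite{BDM}. A smooth function equal to $1/s$ for $|s|\ge1$ is square integrable, as is its derivative, so its Fourier transform is integrable. There is thus a fixed $\phi\in L^1(\R)$ with $\int\phi(t)e^{\mathrm its}dt=1/s$ for $|s|\ge1$. For a matrix $Y$ of the same size as $\Psi$, set
\[
\mathcal S(Y)=\frac1{\sqrt n}\int\phi(t)\,e^{\mathrm it\Lambda/\sqrt n}\,Yx_t\,dt,\qquad x_t=e^{-\mathrm it\mathcal D/\sqrt n}x .
\]
The vector $x$ involves only the eigenvalues $\pm\rho_j$, $j\in A$, of $\mathcal D$. By \eqref{eq:sep}, $\mathcal S(\Lambda Y-Y\mathcal D)=Yx$ for every $Y$. Since $\alpha$ commutes with $\Lambda$, \eqref{eq:syl} gives
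\begin{equation}\label{eq:split}
\Psi x=\mathcal S(\Psi M_1)+\alpha\,\mathcal S(\Psi M_2).
\end{equation}

The matrix $\Psi$ depends on the noise, so \eqref{eq:mom2} cannot yet be applied. For $M\in\{M_1,M_2\}$, define a regularized first-order correction $T$ by
\[
\psi_a^\top T\psi_{a'}=\frac{\psi_a^\top M\psi_{a'}}{\ell_a-\ell_{a'}+\mathrm i\sqrt n},
\qquad\text{so that}\qquad M=\mathcal DT-T\mathcal D+\mathrm i\sqrt n\,T .
\]
Substituting $\Psi\mathcal D=\Lambda\Psi-E$, we obtain
\[
\Psi M=\Lambda(\Psi T)-(\Psi T)\mathcal D+(\mathrm i\sqrt n\,\Psi-E)T .
\]
Applying $\mathcal S$ and the norm bounds on $\Psi$ and $E$ shows that, on $\mathcal F$,
\begin{equation}\label{eq:corr}
\|\mathcal S(\Psi M)\|\le\sqrt2\,\|Tx\|+C\int|\phi(t)|\,\|Tx_t\|\,dt .
\end{equation}

\emph{Step 4: second moments.} The right side of \eqref{eq:corr} contains no empirical eigenvector. The vector $x_t$ is nonrandom, and $|\psi_{a'}^\top x_t|=|\psi_{a'}^\top x|$. For each $a$, apply \eqref{eq:mom2} with $z=(\ell_a-\mathcal D+\mathrm i\sqrt n)^{-1}x_t$. This gives, for every $t$,
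\[
\E\|Tx_t\|^2\le C\sum_{a,a'}\frac{(\psi_{a'}^\top x)^2}{n+(\ell_a-\ell_{a'})^2}\le2C\sum_{j\in A}\theta_j^2\,\Gamma_j .
\]
For the last inequality, note that $|\ell_a-\ell_{a'}|\ge\big||\ell_a|-|\ell_{a'}|\big|$, that each index $k$ accounts for at most two eigenvectors, and that the part of $x$ in the subspace with index $j$ has squared norm $\theta_j^2$. Minkowski's inequality in \eqref{eq:corr}, followed by \eqref{eq:split}, completes the proof. \qed

\section{Proofs of the prediction bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ attain the minimum in \eqref{eq:rate}, and let $\mathcal J$ consist of the blocks that meet $S(A)$. Since $\rho_k$ is monotone in $k$, the set $S(A)$ is a disjoint union of at most $|A|$ intervals of integers. Hence $|\mathcal J|L\le|S(A)|+2|A|L$. By Theorem~\ref{thm:leak},
\[
\E\sum_{I\notin\mathcal J}\|\bar\theta_I\|^2\le\E\sum_{k\notin S(A)}(\widehat u_k^\top U\theta^*)^2\le2\|\theta^*_{A^c}\|^2+C\sum_{j\in A}(\theta_j^*)^2\Gamma_j .
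\]
Let $\Xi$ be the bound in Theorem~\ref{thm:oracle} with the term $\dist(y^*)^2$ omitted. Then $\E\Xi\le CB^2\mathcal R$. In the setting of \eqref{eq:main}, $\dist(y^*)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
For $t>0$, the set $A=\{j:|\theta_j^*|\ge t\}$ satisfies $|A|t^2+\|\theta^*_{A^c}\|^2\le R_qt^{2-q}$.

For (i), take $t=\tau$. If $j\in A_\star$ and $k\ne j$, then
\[
\pi_{jk}\le\frac1{(\rho_j-\rho_k)^2}=\frac{\sigma^4(\rho_j+\rho_k)^2}{p^2(\zeta_j-\zeta_k)^2}
\le C\,\frac{1+n/p+\zeta_j+\zeta_k}{p(\zeta_j-\zeta_k)^2}.
\]
The last fraction is at most $2\Delta^2/n$. For small $\Delta$ it follows that $S(A_\star)=A_\star$. Now insert these bounds and $\pi_{jj}=1/n$ into \eqref{eq:rate}.

For (ii), take $t^2=\tau^2+\gamma\le2$. By \eqref{eq:S}, $\mathcal R\le C(1+|A|)t^2+\|\theta^*_{A^c}\|^2\le CR_qt^{2-q}$. The choice $A=\varnothing$ gives $\mathcal R\le C$.
\end{proof}

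\section{Proof of Theorem~\ref{thm:lower}}

Rescale so that $\sigma=1$. We use Assouad's lemma \cite[Chapter 2]{Tsy} in the following form. Suppose that under a law indexed by $\omega\in\{\pm1\}^J$ the mean is $y^*_\omega=y_0+\sqrt n\sum_{k\in J}\omega_k\beta_kg_k$, with orthonormal $g_k$. Suppose also that laws whose indices differ in one sign have Hellinger distance at most $1/2$. Then every estimator has risk at least $\frac14\sum_{k\in J}\beta_k^2$ under one of these laws.

The $g_k$ will be distinct vectors of the form $(e_{2i-1}-e_{2i})/\sqrt2$, $1\le i\le|J|$. If $f$ has Fisher information $I_f$, then the laws of $\mu+\varepsilon$ and $\mu'+\varepsilon$ satisfy
\begin{equation}\label{eq:hy}
H^2\le I_f\|\mu-\mu'\|^2/4 .
\end{equation}
Below, $\epsilon\in(0,1/2]$ is a small constant that depends only on $I_f$.

\medskip\noindent\emph{Part (i).} The second inequality follows from $\pi_{jk}\le1/n$. For the first, put
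\[
s_k=\Big(\sum_{j\in A}\theta_j^2\pi_{jk}\Big)^{1/2}\le n^{-1/2}.
\]
Let $J$ consist of the $\min(|A^c|,\lfloor n/4\rfloor)$ indices in $A^c$ with the largest $s_k$. Then $\sum_{k\in J}s_k^2\ge\frac18\sum_{k\notin A}s_k^2$.

\emph{A rotation.} Let $F$ be the antisymmetric matrix with $F_{kj}=-F_{jk}=\epsilon\theta_j\pi_{jk}/s_k$ for $k\in J$ and $j\in A$, and with zeros elsewhere. Put $O=e^F$ and $\beta=O\theta$. Let $z$ have entries $|\theta_j|$ on $A$, $s_k$ on $J$, and zero elsewhere. Since $\Gamma_j\le1$, we have $|F|z\le\epsilon z$ entrywise, where $|F|$ is the matrix of absolute values. For $k\in J$, we have $\theta_k=0$ and $(F\theta)_k=\epsilon s_k$. The exponential series then gives $|\beta_k-\epsilon s_k|\le\epsilon^2s_k$, so
\begin{equation}\label{eq:beta}
\epsilon s_k/2\le\beta_k\le2\epsilon s_k,\qquad k\in J .
\end{equation}

Let $R=\diag(\rho_l)$. For $k\in J$ we have $\sum_jF_{kj}^2/\pi_{jk}=\epsilon^2$. Consequently
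\[
\|Fe_k\|\le\epsilon/\sqrt n,\qquad\|(R-\rho_k)Fe_k\|\le\epsilon,\qquad\|RF-FR\|\le\epsilon\sqrt{2|J|}\le\epsilon\sqrt n .
\]
By Duhamel's formula, $\|Re^{-tF}-e^{-tF}R\|\le\epsilon\sqrt n$ for $0\le t\le1$. The unit vector
\[
x^{(k)}=O^\top e_k=e_k-\int_0^1e^{-tF}Fe_k\,dt
\]
therefore satisfies $\|x^{(k)}-e_k\|\le\epsilon/\sqrt n$ and $\|(R-\rho_k)x^{(k)}\|\le\epsilon+\epsilon^2$. Hence
\begin{equation}\label{eq:row}
\sum_{l\ne k}(x_l^{(k)})^2/\pi_{kl}\le5\epsilon^2 .
\end{equation}

\emph{The hypercube.} Let $n'$ be the largest even integer not exceeding $n-2|J|$, so that $n'\ge n/4$. Let $g_0$ be a centered unit vector whose last $n'$ entries are $\pm(n')^{-1/2}$. It is orthogonal to all the $g_k$. Let $\beta'$ be $\beta$ with its entries in $J$ set to zero. Choose an orthogonal $U_0$ with $U_0e_k=g_k$ for $k\in J$ and $U_0\beta'=\|\beta'\|g_0$.

Let $\Sigma_\omega$ be diagonal, with entries $\omega_k$ on $J$ and $1$ elsewhere. Put $U_\omega=U_0\Sigma_\omega O$. Then
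\[
y^*_\omega=\sqrt n\,U_\omega\theta=\sqrt n\,\|\beta'\|g_0+\sqrt n\sum_{k\in J}\omega_k\beta_kg_k .
\]
This vector is centered, and $\|y_\omega^*\|_\infty\le2$ by \eqref{eq:beta}. Thus $(U_\omega DV^\top,y_\omega^*)\in\mathcal M(d,\theta)$ for every $V$. We draw $V$ uniformly. The risk under this mixture is at most the supremum of the risk over the class.

Given $\omega$, the observations $Z$ and $y$ are independent. If $\omega$ and $\omega'$ differ only at $k$, then $U_\omega^\top U_{\omega'}=I-2x^{(k)}x^{(k)\top}$. By Lemma~\ref{lem:info} and \eqref{eq:row}, the two laws of $Z$ have $H^2\le C\epsilon^2$. By \eqref{eq:hy} and \eqref{eq:beta}, the two laws of $y$ have $H^2\le I_fn\beta_k^2\le4I_f\epsilon^2$. For small $\epsilon$, Assouad's lemma applies and gives
\[
r^*\big(\mathcal M(d,\theta)\big)\ge\frac14\sum_{k\in J}\beta_k^2\ge\frac{\epsilon^2}{128}\sum_{k\notin A}s_k^2 .
\]

\medskip\noindent\emph{Part (ii).} Since $n\gamma\ge\log n>2$, the integers
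\[
\ell=\lfloor n\gamma/2\rfloor,\qquad s=\big\lfloor\min\{R_q(n/\ell)^{q/2},\ n/(2\ell)\}\big\rfloor
\]
are positive. Let the singular values be constant on consecutive groups of $\ell$ indices, the last group possibly smaller. Place the groups so far apart that $\Gamma_j\le2\ell/n\le\gamma$ for all $j$. Fix one design $X$ with this spectrum whose first $s\ell\le n/2$ left singular vectors are $g_1,\dots,g_{s\ell}$.

Put $y_\omega^*=\epsilon\sum_{k\le s\ell}\omega_kg_k$, which is centered and bounded by $2$. In each of the first $s$ eigenspaces, choose an orthonormal basis that contains the normalized projection of $y_\omega^*$. This leaves $X$ unchanged. The coefficient vector then has $s$ nonzero entries, each equal to $\epsilon\sqrt{\ell/n}$, and so $(X,y_\omega^*)\in\mathcal M$. The law of $Z$ does not depend on $\omega$. For small $\epsilon$, \eqref{eq:hy} and Assouad's lemma give
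\[
r^*(\mathcal M)\ge\frac{\epsilon^2s\ell}{4n}\ge c\min\{1,R_q\gamma^{1-q/2}\}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{ASSS} A. Agarwal, D. Shah, D. Shen and D. Song (2019). On robustness of principal component regression. arXiv:1902.10920.
\bibitem{BDM} R. Bhatia, C. Davis and A. McIntosh (1983). Perturbation of spectral subspaces and solution of linear operator equations. \emph{Linear Algebra Appl.} 52/53.
\bibitem{Cai} T. T. Cai (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27.
\bibitem{CZ} T. T. Cai and A. Zhang (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46.
\bibitem{CLL} G. Chinot, G. Lecu\'e and M. Lerasle (2019). Robust high dimensional learning for Lipschitz and convex losses. arXiv:1905.04281.
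\bibitem{DPR} H. Dang, P. Patil and A. Rinaldo. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
\bibitem{DNS} T. d'Orsi, G. Novikov and D. Steurer (2020). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.
\bibitem{FWZ} L. Feng, X. Wang and L. Zhou (2026). Rank-based sparse regression in principal components space under measurement error. arXiv:2604.04807.
\bibitem{Hoe} W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{JW} M. Jirak and M. Wahl (2020). Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.} 148.
\bibitem{LZ} W. Lang and H. Zou (2020). A simple method to improve principal components regression. \emph{Stat} 9.
\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
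\bibitem{Lin} M. Lin, M. Shi, Y. Xiao and Q. Zhang (2025). Efficient group lasso regularized rank regression with simulation-based tuning. arXiv:2510.11546.
\bibitem{SF} I. Silin and J. Fan (2022). Canonical thresholding for nonsparse high-dimensional linear regression. \emph{Ann. Statist.} 50.
\bibitem{SZ} Song and Zou (2026). Work on $\ell_1$-penalized principal components regression with contaminated predictors, cited here as described in \cite{FWZ}.
\bibitem{Tsy} A. B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem{Ver} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem{Wahl} M. Wahl (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723. See also arXiv:2005.06869.
\bibitem{Wang} L. Wang, B. Peng, J. Bradic, R. Li and Y. Wu (2020). A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 115.
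\bibitem{Zhong} Y. Zhong (2017). Eigenvector under random perturbation: a nonasymptotic Rayleigh--Schr\"odinger theory. arXiv:1702.00139.
\end{thebibliography}

\end{document}
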